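\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist{nosep}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{principle}{Principle}
\newtheorem{example}{Example}

\newcommand{\abap}{ABA$^+$}
\newcommand{\aspicp}{ASPIC$^+$}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\Att}{\mathit{Att}}
\newcommand{\Min}{\mathit{Min}}
\newcommand{\Adm}{\mathit{Adm}}
\newcommand{\Def}{\mathit{Def}}
\newcommand{\Top}{\mathit{Top}}
\newcommand{\Red}{\mathit{Red}}
\newcommand{\ot}{\leftarrow}
\newcommand{\all}{\mathrm{all}}
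\newcommand{\rem}{\mathrm{rem}}

\title{The Price of Preferences in Flat Assumption-Based Argumentation: Four Principles Force a Complexity Jump}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\abap\ adds preferences to Assumption-Based Argumentation (ABA) by reversing attacks, and is known to have higher complexity than flat ABA. We show that no mechanism can avoid this cost while meeting four natural principles. On flat frameworks with finitely many assumptions, consider any method of selecting admissible sets that agrees with ABA when no attack involves a strict preference. Suppose that it preserves conflicts, accepts maximal elements, is local, and depends only on what the rules entail. Then verifying admissibility is coNP-hard, credulous acceptance is $\Sigma^p_2$-hard and sceptical preferred acceptance is $\Pi^p_3$-hard. Moreover, with no complexity-theoretic hypothesis, flat ABA frameworks of polynomial size cannot reproduce its admissible sets. The complexity bounds are attained, and any three of the four principles can be met by a polynomial-time translation into flat ABA. We also give a method that coincides with \abap\ wherever Weak Contraposition holds, and satisfies all four principles and the Fundamental Lemma without that axiom.
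\end{abstract}

\section{Introduction}
\label{sec:intro}

Formal argumentation \cite{Dung95} draws conclusions from conflicting information by looking for positions that withstand every objection. In \emph{Assumption-Based Argumentation} (ABA) \cite{BDKT97} a position is a set of assumptions, and an objection is a deduction of the contrary of one of them. When some assumptions are more trusted than others, that ranking ought to influence the outcome, and many mechanisms have been proposed to this end. One may discard attacks from less preferred premises, as in \aspicp\ \cite{MP13}, reverse them, as in Preference-based Argumentation Frameworks (PAFs) \cite{AV14} and in \abap\ \cite{CT16}, or select among extensions \cite{Wakaki14}.

\v Cyras and Toni \cite{CT16} assess \abap\ against principles. It agrees with ABA when there are no preferences, and never accepts conflicting assumptions together. Other guarantees, including Dung's Fundamental Lemma and the presence of the most trusted assumptions in every preferred extension, are obtained for flat frameworks whose rules obey an axiom called \emph{Weak Contraposition}. It later emerged that \abap\ also has a computational cost. Verifying admissibility is coNP-complete and credulous acceptance is $\Sigma^p_2$-complete \cite{LWJ21}, whereas in flat ABA these problems lie in P and NP.

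Could a better mechanism give such guarantees for all flat frameworks, at the cost of ABA itself? The next example shows where the difficulty lies.

\begin{example}[Diagnosis]
\label{ex:diagnosis}
A doctor has a nurse's record ($\alpha$), a laboratory report ($\beta$) and the patient's recollection ($\tau$). She trusts the first two equally, and the third less. If the record and the recollection are both right, the report is wrong: $\overline\beta\ot\alpha,\tau$. She should give up the recollection, although no rule concludes that it is false.

Suppose she now finds that the record alone refutes the report: $\overline\beta\ot\alpha$. The first rule is still there, but it adds nothing. The recollection has no part in the conflict, and she should keep it.
\end{example}

A method for handling preferences must apparently discover whether a weak assumption is \emph{needed} for a conflict. We turn this observation into a theorem about all methods. By a method we mean any map from flat frameworks with finitely many assumptions to families of `admissible' sets that agrees with ABA when no attack involves a strict preference. It need not be defined through attacks, defence or a fixed point. We consider four principles. \emph{Conflict Preservation} and \emph{Maximal Elements} are taken from \cite{CT16}. \emph{Locality} says that unaccepted assumptions can be deleted without harming a position, and that defeated or unrelated ones can be added. \emph{Syntax Independence} says that rule sets with the same conclusions give the same outcome. Our results are as follows.

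\begin{enumerate}
\item \textbf{Every method that fulfils the four principles has the lower bounds in Table~\ref{tab}} (Theorem~\ref{thm:hard}). The reductions do not depend on the method and use a single less preferred assumption. If the deductive system includes classical logic, every bound rises by a further level (Theorem~\ref{thm:classical}).
\item \textbf{Two barriers hold unconditionally.} Such a method has no polynomial-size translation into flat ABA that preserves its admissible sets, and it needs exponentially many calls to a theorem prover used as a black box (Theorems~\ref{thm:size} and~\ref{thm:oracle}).
\item \textbf{The principles are jointly satisfiable, with no contraposition axiom.} One method fulfilling them attains all the complexity bounds. Another coincides with \abap\ on every framework satisfying Weak Contraposition. Both obey the Fundamental Lemma (Theorems~\ref{thm:exist} and~\ref{thm:upper}).
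\item \textbf{Each principle is needed for the jump.} Any three can be met by a polynomial-time translation into flat ABA without preferences (Theorem~\ref{thm:three}).
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Problem & Flat ABA & Under the four principles\\
\hline
Verifying an admissible set & in P & coNP-hard\\
Grounded acceptance & in P & coNP-hard\\
Credulous acceptance & in NP & $\Sigma^p_2$-hard\\
Verifying a preferred set & in coNP & $\Pi^p_2$-hard\\
Sceptical preferred acceptance & in $\Pi^p_2$ & $\Pi^p_3$-hard\\
\hline
\end{tabular}
\caption{Complexity on finite flat frameworks. For flat ABA see \cite{DNT02,LWJ21}. Grounded acceptance for an arbitrary method is understood as in Definition~\ref{def:companion}.}
\label{tab}
\end{table}

Section~\ref{sec:background} recalls ABA and \abap. Section~\ref{sec:principles} states the principles and checks them against \abap. The lower bounds are in section~\ref{sec:price} and the constructions in section~\ref{sec:without}. Section~\ref{sec:comparison} discusses related work and section~\ref{sec:conclusion} the limits of the results. Proofs not given in the text are in Appendix~A.

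\section{Background}
\label{sec:background}

We follow \cite{BDKT97,CT16}. A \emph{framework} is a tuple $\F=(\LL,\R,\A,\overline{\,\cdot\,},\leqslant)$ in which:
\begin{itemize}
\item $\LL$ is a set of sentences, and $\R$ is a set of rules $s_0\ot s_1,\dots,s_m$ over $\LL$, written $s_0\ot\top$ when $m=0$;
\item $\A\subseteq\LL$ is the set of \emph{assumptions}, and each $\alpha\in\A$ has a \emph{contrary} $\overline\alpha\in\LL$;
\item $\leqslant$ is a transitive relation on $\A$, and $\alpha<\beta$ means $\alpha\leqslant\beta$ and $\beta\nleqslant\alpha$.
\end{itemize}
\emph{Throughout the paper, $\A$ is finite (possibly empty) and $\F$ is flat}, i.e.\ no assumption is the head of a rule. We call $\F$ \emph{finite} if $\LL$ and $\R$ are finite too. Its \emph{size} is then the number of symbol occurrences needed to list its components.

A \emph{deduction} for $s$ is a finite tree with root $s$, whose leaves are assumptions or $\top$, and in which every inner node and its children are the head and body of a rule. Its \emph{support} is the set of assumptions that occur as leaves. For $S\subseteq\A$, the set $\Cn(S)$ consists of the sentences having a deduction with support inside $S$.

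It is convenient to describe conflicts by collective attacks \cite{NP06}. An \emph{attack} is a pair $(T,\beta)$ with $T\subseteq\A$ and $\beta\in\A$. Its \emph{members} are the elements of $T\cup\{\beta\}$. It is
\begin{itemize}
\item an \emph{attack of $\F$} if $T$ is the support of a deduction for $\overline\beta$;
\item a \emph{minimal} attack of $\F$ if, in addition, no proper subset of $T$ is such a support;
\item \emph{critical} if $\alpha<\beta$ for some $\alpha\in T$;
\item \emph{plain} if no two of its members are related by $<$.
\end{itemize}
The attacks and the minimal attacks of $\F$ form the sets $\Att(\F)$ and $\Min(\F)$. We say that $S$ \emph{attacks} $\beta$, written $S\leadsto\beta$, if $\overline\beta\in\Cn(S)$. We say that $S$ \emph{plainly attacks} $\beta$ if some plain $(T,\beta)\in\Att(\F)$ has $T\subseteq S$.

We state the semantics of \abap\ for an arbitrary set $H$ of attacks. A set $S$ \emph{$<$-attacks} a set $S'$ in $H$ if there is
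\begin{itemize}
\item a non-critical $(T,\beta)\in H$ with $T\subseteq S$ and $\beta\in S'$ (a \emph{normal} attack), or
\item a critical $(T,\beta)\in H$ with $\beta\in S$ and $T\subseteq S'$ (a \emph{reverse} attack).
\end{itemize}
This relation is monotone in $S$ and in $S'$. A set $E$ is \emph{conflict-free} if it does not $<$-attack itself. Equivalently, no attack in $H$ has all its members in $E$, so this notion is independent of $\leqslant$. The set $E$ \emph{defends} $S$ if it $<$-attacks every set that $<$-attacks $S$. We write $\Def(E)$ for the set of those $\xi\in\A$ such that $E$ defends $\{\xi\}$. Then $E$ is
\begin{itemize}
\item \emph{$<$-admissible} if it is conflict-free and defends itself;
\item \emph{$<$-preferred} if it is maximal among the $<$-admissible sets;
\item \emph{$<$-complete} if it is $<$-admissible and $\Def(E)\subseteq E$;
\item \emph{$<$-grounded} if it is the intersection of the $<$-complete sets;
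\item \emph{$<$-stable} if it is conflict-free and $<$-attacks $\{\xi\}$ for every $\xi\in\A\setminus E$.
\end{itemize}
The $<$-admissible sets form the family $\Adm_<(H)$. Taking $H=\Att(\F)$ gives \abap. Replacing $\leqslant$ by the empty relation then gives ABA, whose admissible sets we denote by $\Adm(\F)$. When no $H$ is mentioned, conflict-freeness refers to $\Att(\F)$.

A \emph{weakest link} of a critical attack $(T,\beta)$ is an $\alpha\in T$ such that $\alpha<\beta$ and no $\alpha'\in T$ has $\alpha'<\alpha$. One always exists. The attack is \emph{answered} in $H$ if there are a weakest link $\alpha$ and $(S,\alpha)\in H$ with $S\subseteq(T\setminus\{\alpha\})\cup\{\beta\}$. Note that such an attack $(S,\alpha)$ is never critical. We say that $H$ satisfies \emph{Weak Contraposition} if all its critical attacks are answered in $H$. For $H=\Att(\F)$ this is the axiom of \cite[section 5]{CT16}.

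\section{Methods and Principles}
\label{sec:principles}

\subsection{Preference Handling Principles}

To reason about all mechanisms at once, we keep only their output.

\begin{definition}
\label{def:method}
A \textbf{method} is a map $\M$ that assigns to each framework $\F$ a family $\M(\F)$ of sets of assumptions, and is \textbf{conservative}: $\M(\F)=\Adm(\F)$ whenever all attacks of $\F$ are plain. The sets in $\M(\F)$ are \textbf{$\M$-admissible}, and the maximal ones are \textbf{$\M$-preferred}.
\end{definition}

Conservativity strengthens the Principle of Empty Preferences of \cite{CT16}. It also covers preferences that never strictly compare two members of one attack.

\begin{principle}[Conflict Preservation]
Every $\M$-admissible set is conflict-free.
\end{principle}

Principle 1 of \cite{CT16} is phrased for attacks between single assumptions. We need it for all attacks, the form in which \cite[section 4.1]{CT16} proves it for \abap. In this form it expresses the consistency postulate of \cite{CA07}.

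\begin{principle}[Maximal Elements]
If $\leqslant$ is total and $\Top=\{\alpha\in\A:\text{no }\beta\text{ has }\alpha<\beta\}$ is conflict-free, then every $\M$-preferred set contains $\Top$.
\end{principle}

This is Principle 3 of \cite{CT16} for preferred semantics, and goes back to \cite{AV14}.

For $B\subseteq\A$, the \emph{restriction} $\F|_B$ has the language and rules of $\F$, but only the assumptions in $B$, with their contraries and preferences. By flatness, its attacks are the attacks of $\F$ whose members lie in $B$. The same holds for minimal attacks.

\begin{principle}[Locality]
Let $E\subseteq B\subseteq\A$.
\begin{enumerate}[label=(\alph*)]
\item If $E\in\M(\F)$, then $E\in\M(\F|_B)$.
\item The converse holds provided that every attack of $\F$ with members both inside and outside $B$ has a member outside $B$ that $E$ plainly attacks.
\end{enumerate}
\end{principle}

Part (a) says that a tenable position stays tenable when assumptions it does not use are withdrawn. Part (b) says that it is not harmed by adding assumptions which it already defeats without help from preferences, or which are unconnected to it. These are weak forms of reinstatement \cite{Dung95} and non-interference \cite{CCD12}.

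Two frameworks are \emph{equivalent} if they differ only in their rules and have the same $\Cn(S)$ for every $S\subseteq\A$.

\begin{principle}[Syntax Independence]
If $\F$ and $\F'$ are equivalent, then $\M(\F)=\M(\F')$.
\end{principle}

We call a method \textbf{principled} if it fulfils all four principles. An assumption is \emph{credulously accepted} if it lies in some $\M$-admissible set, and \emph{sceptically accepted} if it lies in every $\M$-preferred set. Admissible sets alone do not determine a grounded extension, so we treat it separately.

\begin{definition}
\label{def:companion}
A \textbf{grounded companion} of $\M$ is a map $\G$ such that $\G(\F)\subseteq\A$ is contained in every $\M$-preferred set, is the same for equivalent frameworks, and is the grounded extension of ABA whenever all attacks of $\F$ are plain.
\end{definition}

\subsection{\abap\ as a Method}

The two principles that we have added to those of \cite{CT16} hold in \abap. For Syntax Independence this is not obvious, since a redundant rule can create a new reverse attack. The next lemma shows that such attacks make no difference.

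\begin{lemma}
\label{lem:minimal}
$\Adm_<(\Att(\F))=\Adm_<(\Min(\F))$. Each set in this family $<$-attacks the same sets, and has the same value of $\Def$, in $\Att(\F)$ as in $\Min(\F)$. Hence the two sets of attacks also have the same $<$-preferred, $<$-complete, $<$-grounded and $<$-stable sets.
\end{lemma}

We prove Locality in a form that will also serve in section~\ref{sec:without}.

\begin{lemma}
\label{lem:local}
Let $H$ assign a set of attacks to each framework so that:
\begin{enumerate}[label=(H\arabic*),leftmargin=3em]
\item $H(\F|_B)$ consists of the attacks in $H(\F)$ whose members lie in $B$;
\item each attack in $H(\F)$ has the same members as some attack of $\F$;
\item $H(\F)$ contains every plain minimal attack of $\F$;
\item $H(\F)\subseteq\Att(\F)$ whenever all attacks of $\F$ are plain.
\end{enumerate}
Then $\F\mapsto\Adm_<(H(\F))$ is a method and fulfils Locality.
\end{lemma}

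\begin{proposition}
\label{prop:abap}
ABA, with preferences ignored, and \abap\ are methods that fulfil Conflict Preservation, Locality and Syntax Independence.
\end{proposition}

\begin{proof}
For \abap, Conflict Preservation holds by definition, and Lemma~\ref{lem:local} applies to $H=\Att$. Equivalent frameworks have the same minimal attacks, so Lemma~\ref{lem:minimal} gives Syntax Independence. For ABA, apply these facts with empty preferences. This makes every attack plain, which only weakens the proviso in Locality~(b).
\end{proof}

\begin{example}
With only the first rule of Example~\ref{ex:diagnosis}, we have $\Top=\{\alpha,\beta\}$, and this set is conflict-free. ABA has the preferred set $\{\alpha,\tau\}$, while \abap\ has $\{\alpha,\beta\}$ and $\{\beta,\tau\}$. Both violate Maximal Elements. This is Example~10 of \cite{CT16} up to renaming. Weak Contraposition excludes such frameworks.
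\end{example}

\section{Lower Bounds for All Principled Methods}
\label{sec:price}

In this section $\M$ is an arbitrary principled method. The principles leave much of its behaviour open. We construct frameworks on which they nevertheless determine the status of one assumption, and then show that this status encodes hard problems.

\subsection{Test Frameworks}

Let $V$ be a finite non-empty set of propositional variables, split into possibly empty parts $X$, $Y$ and $Z$. The complement of a literal $\ell$ is $\neg\ell$. An \emph{assignment} is a consistent set of literals. It is \emph{total over} $U\subseteq V$ if its variables are exactly those in $U$. Fix any set $\Omega$ of total assignments over $V$, and call an assignment \emph{safe} if no element of $\Omega$ contains it. Extensions of safe assignments are safe.

\begin{definition}
\label{def:test}
A \textbf{test framework} for $\Omega$ has the assumptions $\beta$, $\tau$, $\delta$, $\varepsilon$, and $\alpha_\ell$, $\gamma_\ell$ for every literal $\ell$ over $V$. For a set $\sigma$ of literals write $\alpha_\sigma=\{\alpha_\ell:\ell\in\sigma\}$ and $\gamma_\sigma=\{\gamma_\ell:\ell\in\sigma\}$. On $\A\setminus\{\varepsilon\}$, the relation $\leqslant$ is the total preorder in which $\tau$ is strictly least and all other assumptions are tied. The assumption $\varepsilon$ is related to nothing. The rules are arbitrary, subject to the minimal attacks being exactly:
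\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item $(\{\alpha_v,\alpha_{\neg v}\},\beta)$ for $v\in V$;
\item $(\alpha_\mu\cup\{\tau\},\beta)$ for $\mu\in\Omega$;
\item $(\{\gamma_\ell\},\gamma_{\neg\ell})$ and $(\{\gamma_\ell\},\alpha_{\neg\ell})$ for every literal $\ell$;
\item $(\{\delta\},\delta)$, and $(\{\delta\},\gamma_\ell)$ for the literals $\ell$ over $X$;
\item $(\{\tau\},\varepsilon)$, $(\{\varepsilon\},\varepsilon)$, and $(\{\varepsilon\},\gamma_\ell)$ for the literals $\ell$ over $Y$.
\end{enumerate}
If $Y=\emptyset$, then $\varepsilon$ and (A5) are left out, so that $\leqslant$ is total.
\end{definition}

All these attacks are plain, except those in (A2). Accepting $\gamma_\ell$ amounts to choosing the literal $\ell$. Literals over $Z$ can be chosen freely, those over $Y$ only together with $\tau$, and those over $X$ never.

Given any $\F$, replace its rules by the rules $s\ot T$, where $s\in\LL\setminus\A$ and $T\subseteq\A$ is minimal with $s\in\Cn(T)$. The resulting framework $\F^\circ$ is equivalent to $\F$, is finite if $\F$ is, and has $\Att(\F^\circ)=\Min(\F)$. By Syntax Independence, $\M(\F)=\M(\F^\circ)$. In the rest of this subsection we therefore assume that $\F$ is a test framework whose \emph{only} attacks are (A1)--(A5). This is our sole use of Syntax Independence.

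For $E\subseteq\A$ put $\sigma(E)=\{\ell:\gamma_\ell\in E\}$. We first show what the principles forbid.

\begin{lemma}
\label{lem:forbid}
Let $E\in\M(\F)$. Then $\delta,\varepsilon\notin E$, the set $\sigma(E)$ is an assignment, and:
\begin{enumerate}[label=(\roman*)]
\item if $\alpha_\ell\in E$, then $\ell\in\sigma(E)$;
\item $\sigma(E)$ has no literal over $X$, and if $\tau\notin E$, it has none over $Y$;
\item if $\tau\in E$, then $\sigma(E)$ is safe.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two claims follow from Conflict Preservation.

Let $\xi$ be $\delta$, $\varepsilon$ or some $\gamma_\ell$, and suppose that $\{\xi\}$ attacks an element of $E$. Since $E$ is conflict-free, every attack of $\F|_{E\cup\{\xi\}}$ has $\xi$ as a member, and so is plain. By Locality~(a) and conservativity, $E\in\Adm(\F|_{E\cup\{\xi\}})$. Hence $E\leadsto\xi$.

Now $E$ can attack $\gamma_{\neg\ell}$ only through $\gamma_\ell$, cannot attack $\delta$, and can attack $\varepsilon$ only through $\tau$. This gives (i) and (ii).

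For (iii), suppose that $\tau\in E$ and $\sigma(E)\subseteq\mu\in\Omega$. Put $B=E\cup\alpha_\mu\cup\{\beta\}$. As $\varepsilon\notin B$, the preference relation of $\F|_B$ is total, and its maximal elements form $B\setminus\{\tau\}$. By (i), this set lies in $\gamma_\mu\cup\alpha_\mu\cup\{\beta\}$, which is conflict-free. By Locality~(a), $E\in\M(\F|_B)$, so $E$ is contained in an $\M$-preferred set $E'$ of $\F|_B$. By Maximal Elements, $E'=B$. But $B$ contains the members of $(\alpha_\mu\cup\{\tau\},\beta)$, contradicting Conflict Preservation.
\end{proof}

Next we show what the principles require.

\begin{lemma}
\label{lem:require}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\gamma_\sigma\in\M(\F)$ for every assignment $\sigma$ over $Z$. In particular, $\emptyset\in\M(\F)$.
\item Let $\rho$ be a safe assignment over $Y\cup Z$, and let $E\in\M(\F)$ satisfy $\sigma(E)\subseteq\rho$. Then $E\cup\gamma_\rho\cup\{\tau\}\in\M(\F)$.
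\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $B=\gamma_\sigma$. The framework $\F|_B$ has no attacks, so $B\in\M(\F|_B)$. Any attack with a member $\gamma_\ell\in B$ is in (A3). Its other member is $\gamma_{\neg\ell}$ or $\alpha_{\neg\ell}$, which lies outside $B$ and is plainly attacked by $B$. Apply Locality~(b).

(ii) Put $E^*=E\cup\gamma_\rho\cup\{\tau\}$ and $B=\A\setminus\{\alpha_{\neg\ell}:\ell\in\rho\}$. For a total assignment $\mu$ over $V$, the inclusion $\alpha_\mu\subseteq B$ is equivalent to $\rho\subseteq\mu$. Since $\rho$ is safe, no attack in (A2) survives in $\F|_B$. Thus $\M(\F|_B)=\Adm(\F|_B)$.

We now work in $\F|_B$ under the semantics of ABA. By Lemma~\ref{lem:forbid}, $E^*$ is contained in $\gamma_\rho\cup\alpha_\rho\cup\{\beta,\tau\}$, a conflict-free subset of $B$. The set $E$ defends itself, by Locality~(a). The assumption $\tau$ is unattacked. For $\ell\in\rho$, the attackers of $\gamma_\ell$ are $\gamma_{\neg\ell}$ and possibly $\varepsilon$, and these are attacked by $\gamma_\ell$ and $\tau$ respectively. Hence $E^*\in\Adm(\F|_B)=\M(\F|_B)$. Finally, in $\F$ the set $E^*$ plainly attacks every assumption outside $B$, so Locality~(b) gives $E^*\in\M(\F)$.
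\end{proof}

\begin{theorem}
\label{thm:agree}
For every principled method $\M$ and every test framework $\F$:
\begin{enumerate}[label=(\roman*)]
\item for an assignment $\sigma$ over $Z$, we have $\gamma_\sigma\cup\{\tau\}\in\M(\F)$ iff $\sigma$ is safe;
\item $\tau$ is credulously accepted iff some total assignment over $Y\cup Z$ is safe;
\item if $Z=\emptyset$, then $\emptyset$ is $\M$-preferred iff no total assignment over $Y$ is safe;
\item $\tau$ is sceptically accepted iff every total assignment over $Z$ extends to a safe total assignment over $Y\cup Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (i) and (ii) follow from Lemma~\ref{lem:forbid}(ii, iii) and Lemma~\ref{lem:require}(ii) with $E=\emptyset$.

(iii) If some total assignment over $Y$ is safe, then $\emptyset$ is not maximal, by (ii). Otherwise no $E\in\M(\F)$ contains $\tau$, so every such $E$ lies in $\{\beta\}$, by Lemma~\ref{lem:forbid}. The restriction to $\{\beta,\alpha_v,\alpha_{\neg v}\}$, for any $v\in V$, has one attack. It is plain, and $\{\beta\}$ does not defend itself against it. By Locality~(a) and conservativity, $\{\beta\}\notin\M(\F)$. Thus $\M(\F)=\{\emptyset\}$.

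(iv) Suppose that $\tau$ is sceptically accepted and $\zeta$ is total over $Z$. By Lemma~\ref{lem:require}(i), $\gamma_\zeta$ lies in an $\M$-preferred set $E$, and $\tau\in E$. By Lemma~\ref{lem:forbid}, $\sigma(E)$ is a safe assignment over $Y\cup Z$ containing $\zeta$. Extend it to a total one.

Conversely, assume the right-hand side, and let $E\in\M(\F)$ omit $\tau$. By Lemma~\ref{lem:forbid}(ii), $\sigma(E)$ is an assignment over $Z$, so it extends to a safe assignment over $Y\cup Z$. By Lemma~\ref{lem:require}(ii), $E$ is not maximal in $\M(\F)$.
\end{proof}

\subsection{Computational Complexity}

It remains to write test frameworks compactly. Let $\varphi$ be a CNF formula over $V$ with clauses $C_1,\dots,C_m$, among which we include $v\vee\neg v$ for each $v\in V$. The framework $\F_\varphi$ has the assumptions and preferences of Definition~\ref{def:test}, with distinct new sentences as contraries. It has a rule $\overline\xi\ot T$ for each attack $(T,\xi)$ in (A1) and (A3)--(A5), together with the rules
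\[
s_0\ot\tau,\qquad s_j\ot s_{j-1},\alpha_\ell\quad(1\leqslant j\leqslant m,\ \ell\in C_j),\qquad \overline\beta\ot s_m .
\]
The supports of $s_m$ are the sets $\alpha_\lambda\cup\{\tau\}$, where $\lambda$ is obtained by picking a literal from each clause. If $\lambda$ is inconsistent, the resulting attack on $\beta$ is not minimal, because of (A1). If $\lambda$ is consistent, it is a total assignment satisfying $\varphi$, and every such assignment arises. Therefore $\F_\varphi$ is a test framework for the set of models of $\varphi$.

\begin{theorem}
\label{thm:hard}
Let $\M$ be a principled method. On finite frameworks:
\begin{enumerate}[label=(\roman*)]
\item deciding whether a set is $\M$-admissible is coNP-hard;
\item deciding membership in $\G(\F)$ is coNP-hard, for every grounded companion $\G$;
\item credulous acceptance is $\Sigma^p_2$-hard;
\item deciding whether a set is $\M$-preferred is $\Pi^p_2$-hard;
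\item sceptical acceptance is $\Pi^p_3$-hard.
\end{enumerate}
This holds for acyclic rules with at most two body sentences, and with only one assumption that is strictly less preferred than another. In (i)--(iii), $\leqslant$ can be taken to be total.
\end{theorem}

\begin{proof}
The framework $\F_\varphi$ is computable in polynomial time and has the stated form. Theorem~\ref{thm:agree} gives the following equivalences.
\begin{itemize}
\item For $Y=Z=\emptyset$: $\{\tau\}$ is $\M$-admissible iff $\forall X\,\neg\varphi$.
\item For $Y=\emptyset$: $\tau$ is credulously accepted iff $\exists Z\,\forall X\,\neg\varphi$.
\item For $Z=\emptyset$: $\emptyset$ is $\M$-preferred iff $\forall Y\,\exists X\,\varphi$.
\item In general: $\tau$ is sceptically accepted iff $\forall Z\,\exists Y\,\forall X\,\neg\varphi$.
\end{itemize}
With $\varphi$ in CNF, these are the standard complete problems for the classes in (i) and (iii)--(v).

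For (ii), take $X=Y=\emptyset$. If $\varphi$ is unsatisfiable, then all attacks of $\F_\varphi^\circ$ are plain and $\tau$ is unattacked, so $\tau\in\G(\F_\varphi^\circ)=\G(\F_\varphi)$. If $\varphi$ is satisfiable, then some $\M$-preferred set omits $\tau$, by Theorem~\ref{thm:agree}(iv), so $\tau\notin\G(\F_\varphi)$.
\end{proof}

The extra level is not absorbed when deduction is itself expensive. Call a framework \emph{classical} if its sentences are its assumptions and, separately, the propositional formulas, and its rules are all classically valid rules among formulas together with a finite list of further rules. The valid rules are not counted as input. This is the shape of the ABA representation of default logic \cite{BDKT97}. Membership in $\Cn(S)$ is then decidable in $\mathrm{P}^{\mathrm{NP}}$, so the upper bounds for ABA in Table~\ref{tab} hold relative to an NP oracle.

\begin{theorem}
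\label{thm:classical}
For every principled method, the five problems of Theorem~\ref{thm:hard} on classical frameworks are hard for $\Pi^p_2$, $\Pi^p_2$, $\Sigma^p_3$, $\Pi^p_3$ and $\Pi^p_4$, respectively.
\end{theorem}

\subsection{Unconditional Bounds}

A natural way to implement preferences is to compile them into further rules and assumptions. The next result limits this approach, however much time is spent on compilation. We use the theorem of Alon and Boppana \cite{AB87} that, for $k=\lfloor\frac14(n/\log n)^{2/3}\rfloor$, monotone Boolean circuits deciding whether an $n$-vertex graph has a $k$-clique have size at least $\exp(c(n/\log n)^{1/3})$, for a constant $c>0$ and all large $n$.

\begin{theorem}
\label{thm:size}
There are a constant $c'>0$ and finite frameworks $\F_n$ of size $O(n^4)$ with the following property for all large $n$. If $\M$ is principled and $\F'$ is a finite flat ABA framework with $\Adm(\F')=\M(\F_n)$, then $\F'$ has size at least $\exp(c'(n/\log n)^{1/3})$. The framework $\F'$ may have additional sentences and assumptions.
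\end{theorem}

\begin{proof}
Let $Z$ contain a variable $z_e$ for each edge $e$ of the complete graph $K_n$. Let $Y=\emptyset$, and let $X$ contain $x_{i,v}$ for $1\leqslant i\leqslant k$ and each vertex $v$. Let $\varphi$ have the clauses
\[
\textstyle\bigvee_v x_{i,v},\qquad \neg x_{i,v}\vee\neg x_{j,v},\qquad \neg x_{i,v}\vee\neg x_{j,w}\vee z_{vw}\qquad(i\neq j,\ v\neq w),
\]
and put $\F_n=\F_\varphi$. For a graph $\Gamma$ on the $n$ vertices, let $\sigma_\Gamma=\{\neg z_e:e\notin\Gamma\}$ and $E_\Gamma=\gamma_{\sigma_\Gamma}\cup\{\tau\}$. By Theorem~\ref{thm:agree}(i), $E_\Gamma\in\Adm(\F')$ iff $\Gamma$ has no $k$-clique.

Work in $\F'$. Every $E_\Gamma$ is conflict-free, being a subset of the admissible set obtained from the edgeless graph. Also, $\gamma_{\sigma_\Gamma}$ is admissible, by Lemma~\ref{lem:require}(i). So $E_\Gamma$ fails to be admissible exactly when it does not defend $\tau$. Writing $U_\Gamma$ for the set of assumptions of $\F'$ not attacked by $E_\Gamma$, we obtain
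\[
\Gamma\text{ has a $k$-clique}\iff U_\Gamma\leadsto\tau .
\]
Let $N$ be the size of $\F'$. Unrolling $N$ rounds of forward chaining gives a monotone circuit $C$ of size $O(N^2)$ that maps the indicator vector of a set $S$ of assumptions to that of $\Cn(S)$. The indicator of $E_\Gamma$ consists of constants and negated edge variables. The indicator of $U_\Gamma$ consists of negated outputs of $C$ on this input. By De Morgan's laws it is computed from the edge variables by the dual of $C$, which is monotone. A second copy of $C$ decides whether $U_\Gamma\leadsto\tau$. Thus $k$-clique has a monotone circuit of size $O(N^2)$, and the bound follows.
\end{proof}

ABA can be run on top of any theorem prover. Two calls suffice to test whether $E$ is admissible: one for $\Cn(E)$, and one for the conclusions of the assumptions that $E$ does not attack. Principled methods lose this property.

\begin{theorem}
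\label{thm:oracle}
Let $\M$ be principled. Consider a deterministic algorithm that decides $\M$-admissibility and accesses the rules only by asking for $\Cn(S)$, for sets $S\subseteq\A$. For each $n\geqslant1$, it makes at least $2^n$ queries on some finite framework with $4n+3$ assumptions.
\end{theorem}

\begin{proof}
Take $|X|=n$ and $Y=Z=\emptyset$, and consider test frameworks with distinct new contraries and one rule for each attack. By Theorem~\ref{thm:agree}(i), $\{\tau\}$ is $\M$-admissible for $\Omega=\emptyset$, but not for any $\Omega=\{\mu\}$. These two frameworks answer a query $S$ differently only if $\{\ell:\alpha_\ell\in S\}=\mu$, because any larger set of literals triggers (A1). On the framework for $\Omega=\emptyset$, the algorithm must therefore make a separate query for each of the $2^n$ assignments $\mu$.
\end{proof}

\section{Doing Without Weak Contraposition}
\label{sec:without}

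\subsection{Principled Methods}

We now show that principled methods exist. The idea is to turn a critical attack against its weakest links, which is the step that Weak Contraposition asks the rules to provide.

\begin{definition}
The \textbf{redirections} of a critical attack $(T,\beta)$ are the attacks $((T\setminus\{\alpha\})\cup\{\beta\},\alpha)$, where $\alpha$ is a weakest link. For a set $H$ of attacks, $\Red(H)$ is obtained by replacing each critical attack with all its redirections. Put
\begin{itemize}
\item $H_{\min}(\F)=\Red(\Min(\F))$;
\item $H_{\all}(\F)=\Red(\Att(\F))$;
\item $H_+(\F)=\Min(\F)\cup\Red(U)$, where $U$ is the set of critical attacks in $\Min(\F)$ that are not answered in $\Min(\F)$.
\end{itemize}
For each subscript $x$, let $\M_x(\F)=\Adm_<(H_x(\F))$.
\end{definition}

A redirection has the same members as the attack it comes from, and is not critical. Consequently, all three sets of attacks have the same conflict-free sets as $\F$, and all three satisfy Weak Contraposition. The first two do so because they contain no critical attack.

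\begin{example}
With only the first rule of Example~\ref{ex:diagnosis}, all three sets contain $(\{\alpha,\beta\},\tau)$, and the only preferred set is $\{\alpha,\beta\}$. With both rules, $H_{\min}$ and $H_+$ consist of $(\{\alpha\},\beta)$ alone, and $\{\tau\}$ is admissible. In $H_{\all}$ the redundant rule still yields an attack on $\tau$, so $\{\tau\}$ is not $\M_{\all}$-admissible. It would be if that rule were deleted.
\end{example}

The following is essentially the Fundamental Lemma of \cite[section 6]{CT16}. Appendix~A gives a proof with an explicit termination measure, which uses the finiteness of $\A$.

\begin{lemma}[Fundamental Lemma]
\label{lem:fundamental}
Let $H$ satisfy Weak Contraposition. If $E$ is $<$-admissible and $E\subseteq E'\subseteq\Def(E)$, then $E'$ is $<$-admissible. Hence every $<$-preferred set is $<$-complete, and the least fixed point of $\Def$ is the least $<$-complete set.
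\end{lemma}

\begin{theorem}
\label{thm:exist}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\M_{\min}$ and $\M_+$ are principled methods. $\M_{\all}$ is a method that fulfils Conflict Preservation, Maximal Elements and Locality.
\item For every $\F$, the conclusions of Lemma~\ref{lem:fundamental} hold in $H_{\min}(\F)$, $H_+(\F)$ and $H_{\all}(\F)$.
\item If $\Att(\F)$ satisfies Weak Contraposition, then $H_+(\F)$ has the same $<$-admissible, $<$-preferred, $<$-complete, $<$-grounded and $<$-stable sets as $\F$ has in \abap.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) and Conflict Preservation follow from the remarks above.

Whether an attack is minimal, critical or answered, and which are its weakest links, depends only on the restriction of $\F$ to its members. This gives (H1) for all three maps, and (H2)--(H4) are immediate. By Lemma~\ref{lem:local}, we have three methods fulfilling Locality. The sets $H_{\min}(\F)$ and $H_+(\F)$ depend only on $\Min(\F)$ and $\leqslant$, which gives Syntax Independence.

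For Maximal Elements, let $\leqslant$ be total, let $\Top$ be conflict-free, and let $\xi\in\Top$. There is no reverse attack on $\{\xi\}$, as $\xi$ is maximal. By totality, every assumption outside $\Top$ is strictly below $\xi$. A non-critical attack $(S,\xi)$ would therefore have all its members in $\Top$, which is impossible by (H2). Thus $\Top\subseteq\Def(E)$ for every $E$. Since $<$-preferred sets are $<$-complete, they contain $\Top$.

For (iii), an attack answered in $\Att(\F)$ is also answered in $\Min(\F)$. So $H_+(\F)=\Min(\F)$, and Lemma~\ref{lem:minimal} applies.
\end{proof}

It follows that the $<$-grounded set of $H_{\min}(\F)$ is a grounded companion of $\M_{\min}$. With this companion, our lower bounds cannot be improved.

\begin{theorem}
\label{thm:upper}
For $\M_{\min}$, each of the five problems is complete for the class given in Theorem~\ref{thm:hard} on finite frameworks, and for the class given in Theorem~\ref{thm:classical} on classical frameworks. In contrast, the $<$-stable sets of $H_{\min}(\F)$ can be recognised in polynomial time on finite frameworks.
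\end{theorem}

\subsection{Any Three Principles}

The jump in complexity comes from the four principles together.

\begin{theorem}
\label{thm:three}
For any three of the four principles there is a method $\M$ that fulfils them, and a polynomial-time algorithm that maps each finite framework $\F$ to a flat ABA framework $\F'$, on the same assumptions and without preferences, with $\Adm(\F')=\M(\F)$.
\end{theorem}

Without Maximal Elements, we can ignore the preferences. Without Conflict Preservation, we can discard the critical attacks. Without Locality, we can treat separately the frameworks to which Maximal Elements applies.

The most useful case is the one without Syntax Independence, where the method is $\M_{\all}$. Although $H_{\all}(\F)$ may have exponentially many attacks, the proof constructs in polynomial time an $\F'$ with $\Att(\F')=H_{\all}(\F)$. All semantics carry over, so any solver or dispute procedure for flat ABA can be used for this method.

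\section{Comparison}
\label{sec:comparison}

\subsection{\abap\ and Its Variants}

Lehtonen, Wallner and J\"arvisalo \cite{LWJ21} proved the coNP- and $\Sigma^p_2$-completeness results for \abap\ quoted in the introduction. Complexity results are also known for particular orderings in \aspicp\ \cite{LOWJ24} and for particular preference reductions in claim-based argumentation \cite{BDRW22}. Each concerns a fixed definition, and so leaves room for a cheaper one. Theorems~\ref{thm:hard}--\ref{thm:oracle} apply to every definition that meets the principles. We know of no earlier lower bound of this kind for preferences in argumentation.

The ABAplus system \cite{BCT17} enforces Weak Contraposition by adding rules, and $H_+$ follows that idea. What we add is a choice of additions that is independent of syntax and commutes with restriction, and Lemma~\ref{lem:minimal}, which shows that only minimal attacks need attention. Dimopoulos et al.\ \cite{DDKRUW24} address the lack of complete extensions in another way. They represent \abap\ by attacks between sets, and relax the complete and grounded semantics.

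\subsection{Attack Removal and Contraposition}

Discarding critical attacks is a form of the direct defeat studied by Heyninck, Pardo and Stra{\ss}er \cite{HPS17}. They relate reverse defeat to contraposition, and eliminate priorities by using indexed copies of the language. Our translation for $\M_{\all}$ uses the same copying device, and also tracks whether a given assumption occurs in a deduction.

\aspicp\ obtains consistency from closure under contraposition or transposition \cite{CA07,MP13}. Our results show what such an axiom contributes computationally. Suppose that $\F$ satisfies the Axiom of Contraposition of \cite{CT16}, so that $(T\setminus\{\alpha\})\cup\{\beta\}\leadsto\alpha$ for every attack $(T,\beta)$ of $\F$ and every $\alpha\in T$. Then each redirection is subsumed by a non-critical attack of $\F$. On such frameworks $\M_{\min}$ coincides with attack removal, and costs no more than ABA. Now consider a procedure that adds rules to an arbitrary finite framework and then applies attack removal. Removal has a polynomial-size translation into flat ABA. So, by Theorem~\ref{thm:size}, if the result is a principled method, the added rules have superpolynomial total size in the worst case.

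\subsection{Other Work}

\paragraph{Axiomatic approaches.}
Principles for preferences have been studied for abstract argumentation in \cite{AV14,KTV18}, and for structured argumentation by Dung \cite{Dung16}, who places axioms on attack relations. Ours constrain only the accepted sets. When every attack has a single premise, redirection is the attack reversal of PAFs \cite{AV14}.

\paragraph{Minimal conflicts.}
Bienvenu and Bourgaux \cite{BB20} build collective attacks from the minimal conflicts of a prioritised knowledge base. Their construction is the closest precedent for $H_{\min}$. Their conflicts are undirected, while $H_{\min}$ keeps the direction of non-critical attacks, as conservativity demands.

\paragraph{Proof ideas.}
That membership in a minimal support is hard to decide is known from abduction and axiom pinpointing \cite{EG95,PS17}, and (A1) and (A2) follow a pattern familiar from such proofs. The feedback in (A5) adapts the standard reduction for sceptical preferred acceptance \cite{DBC02}. The new step is Theorem~\ref{thm:agree}, by which the principles alone force every method to evaluate these constructions in the same way.

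\section{Concluding Remarks}
\label{sec:conclusion}

For flat frameworks with finitely many assumptions, Maximal Elements and the Fundamental Lemma can be had without Weak Contraposition, and without changing \abap\ where that axiom holds. They can also be had at the cost of ABA, if one accepts that redundant rules may affect the outcome. What cannot be had, unless the polynomial hierarchy collapses, is a conservative method with the complexity of ABA that fulfils all four principles. The lower bounds pass to any richer formalism whose flat fragment is a principled method.

The results have limits. Stable semantics escapes the jump, by Theorem~\ref{thm:upper}. Approaches that rank whole extensions, such as \cite{Wakaki14}, may use preferences between assumptions that share no attack, and then fall outside Definition~\ref{def:method}. We have not treated ideal semantics, and our constructions do not cover non-flat frameworks or infinitely many assumptions. It would also be useful to know how much of Syntax Independence can be retained at the cost of ABA.

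\section*{Appendix A. Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:minimal}]
Write $H=\Att(\F)$ and $H_0=\Min(\F)$. They have the same conflict-free sets, and every $<$-attack in $H_0$ is one in $H$. We use the following observation.
\begin{quote}
($*$) If $S$ $<$-attacks $S'$ in $H$ but not in $H_0$, then there is a non-critical $(T_0,\beta)\in H_0$ with $\beta\in S$ and $T_0\subsetneq S'$.
\end{quote}
Indeed, let $(T,\beta)\in H$ witness the $<$-attack, and choose $(T_0,\beta)\in H_0$ with $T_0\subseteq T$. If $(T,\beta)$ were non-critical, or $(T_0,\beta)$ critical, then $(T_0,\beta)$ would be a witness too. So the $<$-attack is reverse, $(T_0,\beta)$ is non-critical, and $T_0\subsetneq T\subseteq S'$.

Let $E\in\Adm_<(H_0)$, and let $C$ $<$-attack $E$ in $H$. If it does so in $H_0$, then $E$ $<$-attacks $C$ by admissibility. Otherwise $E$ $<$-attacks $C$ by ($*$). Thus $E\in\Adm_<(H)$.

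Let $E\in\Adm_<(H)$. Suppose that $E$ $<$-attacks some $C$ in $H$ but not in $H_0$, and take $C$ minimal. By ($*$), some $T_0\subsetneq C$ $<$-attacks $E$. Then $E$ $<$-attacks $T_0$ in $H$, and so in $H_0$, by minimality. Hence $E$ $<$-attacks $C$ in $H_0$, a contradiction. So $E$ $<$-attacks the same sets in $H$ and in $H_0$, and $E\in\Adm_<(H_0)$.

If $C$ $<$-attacks a singleton in $H$ but not in $H_0$, then ($*$) gives $T_0=\emptyset$, so every set $<$-attacks $C$. Such attackers do not affect $\Def(E)$, which is therefore the same in $H$ and $H_0$. The last claim follows, because $<$-stable sets are $<$-admissible: a set that $<$-attacks a $<$-stable $E$ has an element outside $E$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
If all attacks of $\F$ are plain, then $\Min(\F)\subseteq H(\F)\subseteq\Att(\F)$ and none of these attacks is critical. The $<$-attack relation is then the attack relation of ABA. This proves conservativity.

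By (H1), $<$-attacks between subsets of $B$ are the same in $H(\F)$ and in $H(\F|_B)$. This gives (a).

For (b), let $E\in\Adm_<(H(\F|_B))$ satisfy the proviso. Then $E$ is conflict-free in $H(\F)$. Let $C$ $<$-attack $E$ through an attack $e\in H(\F)$. All members of $e$ lie in $C\cup E$, and at least one lies in $E$, since a critical attack has a non-empty first component. If all lie in $B$, then $C\cap B$ $<$-attacks $E$, so $E$ $<$-attacks $C\cap B$. Otherwise, by (H2) and the proviso, $e$ has a member $\xi\notin B$ that $E$ plainly attacks. Then $\xi\in C$. Shrinking the support of a plain attack leaves it plain, so (H3) gives a normal attack from $E$ on $\{\xi\}$. In both cases $E$ $<$-attacks $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
Let $\theta$ be a formula over $V\cup W$, where $W$ is a further set of variables. Take distinct new atoms as contraries, and a new atom $q_\ell$ for each literal $\ell$ over $V$. Put
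\[
\psi=\bigwedge_{v\in V}(q_v\vee q_{\neg v})\ \wedge\ \Big(\Big(\bigwedge_\ell(q_\ell\to\ell)\Big)\to\theta\Big).
\]
List one rule for each attack in (A1) and (A3)--(A5), the rules $q_\ell\ot\alpha_\ell$, and $\overline\beta\ot\tau,\psi$.

Let $S\subseteq\A$ and $\lambda=\{\ell:\alpha_\ell\in S\}$. The formulas in $\Cn(S)$ are the classical consequences of a set of atoms, namely the $q_\ell$ with $\ell\in\lambda$ and some contraries. Contraries do not occur in $\psi$. Hence $\psi\in\Cn(S)$ iff $\lambda$ mentions every variable of $V$ and $\lambda\models\theta$. An inconsistent $\lambda$ already triggers (A1). So this is a test framework for the set $\Omega$ of total assignments over $V$ that satisfy $\forall W\,\theta$.

Now repeat the proof of Theorem~\ref{thm:hard} with $\forall W\,\theta$ in place of $\varphi$. The five problems, in order, express
\[
\forall X\exists W\neg\theta,\quad \forall Z\exists W\neg\theta,\quad \exists Z\forall X\exists W\neg\theta,\quad \forall Y\exists X\forall W\theta,\quad \forall Z\exists Y\forall X\exists W\neg\theta .\qedhere
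\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fundamental}]
Let $r(\alpha)$ be the number of assumptions strictly above $\alpha$, and let $w(S)=\sum_{\alpha\in S}r(\alpha)$. Since $\alpha<\beta$ implies $r(\beta)<r(\alpha)$, Weak Contraposition gives:
\begin{quote}
($\dagger$) For every critical $(T,\beta)\in H$ there is a non-critical $(S',\alpha)\in H$ with $\alpha\in T$, $S'\subseteq(T\setminus\{\alpha\})\cup\{\beta\}$ and $w(S')<w(T)$.
\end{quote}

\emph{$E'$ is conflict-free.} Suppose not. By ($\dagger$), $E'$ contains the members of a non-critical attack. As $E'\subseteq\Def(E)$, the set $E$ $<$-attacks some $S\subseteq E'$. Choose such an $S$ with $w(S)$ least. If this attack is normal, then $E$ $<$-attacks $\{\xi\}$ for some $\xi\in\Def(E)$, and so $<$-attacks itself, which is impossible. Otherwise it comes from a critical $(T,\beta)$ with $\beta\in E$ and $T\subseteq S$. By ($\dagger$), some $S'\subseteq E'$ with $w(S')<w(S)$ $<$-attacks a singleton in $E'$. Then $E$ $<$-attacks $S'$, contradicting the choice of $S$.

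\emph{$E'$ defends itself.} By monotonicity $E'\subseteq\Def(E')$, which deals with normal attacks. A reverse attack on $E'$ comes from a critical $(T,\eta)$ with $T\subseteq E'$, and it suffices to show that $E'$ $<$-attacks $\{\eta\}$. By ($\dagger$), a subset of $E'\cup\{\eta\}$ $<$-attacks a singleton in $E'$. So $E'$ $<$-attacks some $S\subseteq E'\cup\{\eta\}$. Choose such an $S$ with $w(S)$ least.

If this attack is normal, its target is $\eta$, since $E'$ is conflict-free. Otherwise it comes from a critical $(T_1,\beta)$ with $\beta\in E'$ and $T_1\subseteq S$. Apply ($\dagger$) to obtain $(S',\alpha)$, where $S'\subseteq E'\cup\{\eta\}$ and $w(S')<w(S)$. If $\alpha\in E'$, then $E'$ $<$-attacks $S'$, contradicting the choice of $S$. So $\alpha=\eta$ and $S'\subseteq E'$, as required.

Thus $\Def(E)$ is $<$-admissible and contains $E$ whenever $E$ is $<$-admissible. In particular, $<$-preferred sets are $<$-complete. Iterating $\Def$ from the $<$-admissible set $\emptyset$ reaches its least fixed point. That set is therefore $<$-complete, and it is contained in every $<$-complete set.
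\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Hardness follows from Theorems~\ref{thm:hard}, \ref{thm:classical} and~\ref{thm:exist}. We prove membership for finite frameworks. The algorithms use the rules only to test $\leadsto$, so they work for classical frameworks with an NP oracle.

Let $E$ be conflict-free, let $\xi\notin E$, and put $E_\xi=\{\alpha\in E:\alpha\not<\xi\}$. We claim that $E$ $<$-attacks $\{\xi\}$ in $H_{\min}(\F)$ iff
\[
E_\xi\leadsto\xi,\quad\text{or}\quad E_\xi\cup\{\xi\}\leadsto\beta\ \text{ for some }\beta\in E\text{ with }\xi<\beta .
\]
The forward direction is immediate from the definition. Conversely, in the first case a minimal support inside $E_\xi$ gives a non-critical minimal attack. In the second case, a minimal support $T\subseteq E_\xi\cup\{\xi\}$ of $\overline\beta$ contains $\xi$, because $E$ is conflict-free. Then $\xi$ is a weakest link of $(T,\beta)$, and the corresponding redirection is the required attack.

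So the assumptions that a conflict-free $E$ attacks in $H_{\min}(\F)$ can be computed in polynomial time. This proves the claim about stable sets.

Whether $(T,\beta)$ is a minimal attack can be tested with $|T|+1$ queries to $\leadsto$. For conflict-free $E$, the statement $\xi\notin\Def(E)$ is therefore in NP. Guess an attack $(S,\xi)\in H_{\min}(\F)$ together with the minimal attack it comes from, and check that $E$ attacks no element of $S$ in $H_{\min}(\F)$. As there are no reverse attacks, $E$ is $\M_{\min}$-admissible iff it is conflict-free and $E\subseteq\Def(E)$. Hence admissibility is in coNP. Quantifying over sets puts credulous acceptance in $\Sigma^p_2$, verification of preferred sets in $\Pi^p_2$, and sceptical acceptance in $\Pi^p_3$.

Finally, the grounded set is the least fixed point of $\Def$. It is conflict-free, and lies in every $E$ with $\Def(E)\subseteq E$. So $\xi$ is outside it iff some conflict-free $E$ has $\xi\notin E$ and $\Def(E)\subseteq E$. This is in NP, with one certificate for each assumption outside $E$.
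\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
\emph{Without Maximal Elements.} Take $\M(\F)=\Adm(\F)$ and use Proposition~\ref{prop:abap}.

\emph{Without Syntax Independence.} Take $\M_{\all}$ and use Theorem~\ref{thm:exist}. To construct $\F'$, give each $\xi\in\A$ a new contrary $c_\xi$, and introduce new sentences $[s]^\xi_1$, $[s]^\xi_2$, $[s]^\xi_3$ for each $s\in\LL$. For each $\xi$, the rules are:
\begin{itemize}
\item $[\alpha]^\xi_1\ot\alpha$ for $\alpha\in\A$ with $\alpha\not<\xi$;
\item $[\alpha]^\xi_2\ot\alpha$ for $\alpha\in\A\setminus\{\xi\}$ with $\alpha\not<\xi$, and also $[\xi]^\xi_2\ot\top$ and $[\xi]^\xi_3\ot\top$;
\item for each rule $s_0\ot s_1,\dots,s_m$ of $\F$ and $i\in\{1,2\}$, the rule $[s_0]^\xi_i\ot[s_1]^\xi_i,\dots,[s_m]^\xi_i$;
\item for each such rule and $1\leqslant j\leqslant m$, the rule with head $[s_0]^\xi_3$ whose body consists of $[s_j]^\xi_3$ and all $[s_l]^\xi_2$ with $1\leqslant l\leqslant m$, $l\neq j$;
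\item $c_\xi\ot[\,\overline\xi\,]^\xi_1$, and $c_\xi\ot[\,\overline\beta\,]^\xi_3,\beta$ for each $\beta$ with $\xi<\beta$.
\end{itemize}
Let $T$ range over the supports of $s$ in $\F$ that contain nothing strictly below $\xi$. By induction on deductions, the supports of $[s]^\xi_1$ are the sets $T$, those of $[s]^\xi_2$ are the sets $T\setminus\{\xi\}$, and those of $[s]^\xi_3$ are the sets $T\setminus\{\xi\}$ with $\xi\in T$. So the first rule for $c_\xi$ yields the non-critical attacks on $\xi$, and the others yield the redirections with target $\xi$. Thus $\Att(\F')=H_{\all}(\F)$. This set has no critical attacks, so $\Adm(\F')=\M_{\all}(\F)$. The construction takes polynomial time.

\emph{Without Conflict Preservation.} Let $H_{\rem}(\F)$ be the set of non-critical attacks of $\F$, and take $\M(\F)=\Adm_<(H_{\rem}(\F))$. Lemma~\ref{lem:local} applies. Weak Contraposition holds vacuously, so Maximal Elements follows as in Theorem~\ref{thm:exist}. A set $S$ $<$-attacks $S'$ iff $\{\alpha\in S:\alpha\not<\xi\}\leadsto\xi$ for some $\xi\in S'$, which gives Syntax Independence. For $\F'$, use the construction above with only the first rule for each $c_\xi$.

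\emph{Without Locality.} Call $\F$ \emph{exceptional} if $\leqslant$ is total, $\Top$ is conflict-free, and $\A\leadsto\xi$ for some $\xi\in\Top$. Let $\M(\F)$ be the family of all subsets of $\Top$ if $\F$ is exceptional, and $\Adm(\F)$ otherwise. In an exceptional framework, an attack on $\xi$ uses an assumption outside $\Top$, and so is not plain. Hence $\M$ is conservative. Conflict Preservation and Syntax Independence are clear. If the hypotheses of Maximal Elements hold, then either $\F$ is exceptional and $\Top$ is its only $\M$-preferred set, or $\Top$ is unattacked and lies in every preferred set of ABA. Exceptionality can be tested in polynomial time. If it holds, let $\F'$ have new contraries, and let its only rules make each assumption outside $\Top$ attack itself. Otherwise let $\F'$ be $\F$ without its preferences.
\end{proof}

\end{document}
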